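# Temporal Difference Prediction at Every Step: The Minimax Rate without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) methods predict the return from the current state while the trajectory is still being observed. Existing guarantees assume that the trajectory mixes, or they bound only an average of the errors over time. We determine, up to logarithmic factors, the smallest mean squared error that can be guaranteed at a prescribed step $T$, from an arbitrary initial state and without ergodicity. For horizon $H=1/(1-\gamma)$, transition densities bounded by $\rho$, and a value function linear in $d\le\rho$ features, it is $H^2\min\{1,\,d(\rho+H\sqrt\rho)/T\}$. In particular, it is $(H^2d^2+H^3d^{3/2})/T$ for transition matrices of rank $d$, whatever the number of states. We attain this rate at every step with Dyadic TD, a recursive second-order method that combines eligibility traces of all dyadic lengths. We also examine least-squares TD, LSTD(λ). Uncorrected LSTD(λ) has a $\tilde O(1/T)$ guarantee at every step, whereas Boyan's and Mixed LSTD(λ) can have unbounded variance. For every λ, all three can miss the optimal rate by a factor of $H^{2/3}$, up to logarithms.

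## 1 Introduction

An agent that learns a value function typically needs it now, at the state that it currently occupies. Its data is a single trajectory, which may have started wherever a previous policy left it. The current policy may make the states periodic, transient, or very slow to mix. We ask how accurate the prediction at step $T$ can be under these conditions.

Existing guarantees are of three kinds, and none answers this question. The first kind depends on mixing times, hitting times, or stationary probabilities. The second bounds the error in hindsight, averaged over the states already visited. The third bounds the sum of the prediction errors up to step $T$. The last two need no mixing, but they allow the error at step $T$ itself to be as large as the value.

The last step of the data is the subject of Osogami (2020). He compared Boyan's LSTD(λ), which corrects the truncated return by bootstrapping from the last state, with Uncorrected LSTD(λ), which does not, and with a mixture of the two. He proved a bias-variance tradeoff for a process with one state and left the general case open. He also called for a method that evaluates any policy reliably from little data with fixed hyperparameters.

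Our main contribution is to determine what such a method can achieve, and to construct one that achieves it. Suppose that the value function is linear in $d$ features and that the transition densities are at most $\rho\ge d$. Any chain with at most $\rho$ states, or of rank at most $\rho$, satisfies the latter condition. We prove that the minimax mean squared error at step $T$ is, up to logarithmic factors,

$$
\Psi_T\equiv H^2\min\left\{1,\ \frac{d\,(\rho+H\sqrt\rho)}{T}\right\}. \tag{1}
$$

The error averaged over time is only $\tilde O(H^3d/T)$. A guarantee at every step thus costs a further factor of $\sqrt\rho+\rho/H$, and having few features does not remove this factor.

The upper bound rests on two results. The first limits how precisely a Markov chain can schedule an event, in terms of $\rho$ alone and on an arbitrary state space. The second is a TD method that pays essentially as much for one large error as for an error that lasts $H$ steps. We derive this method from the positivity of the quadratic form underlying Uncorrected LSTD(λ).

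Our secondary contribution is to compare the three LSTD(λ)s against (1). Dropping the correction gives a guarantee at every step, while keeping any part of it can make the variance unbounded. No single λ is optimal, including the Monte Carlo choice $\lambda=1$.

### 1.1 Related work

Finite-sample bounds under mixing or hitting-time conditions include Tagorti and Scherrer (2014), Bhandari, Russo, and Singal (2018), Duan and Wainwright (2022), Lee and Orabona (2026), and Peng (2026). The pathwise LSTD of Lazaric, Ghavamzadeh, and Munos (2010) is Uncorrected LSTD(0) without regularization. They bound its error on the visited states without mixing, and they use mixing to generalize.

Schapire and Warmuth (1996) and Forster and Warmuth (2003) bound the cumulative loss on arbitrary sequences, the latter with logarithmic regret. From the former we take the idea of forming TD errors from the predictions actually made and analyzing the resulting quadratic form. Our weight update is the online Newton step (Hazan, Agarwal, and Kale 2007). We use it with the projection of Luo et al. (2016) and with two interleaved copies to handle a delay (Weinberger and Ordentlich 2002).

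Han, Jana, and Wu (2021) predict the next state of a Markov chain without a spectral gap. They pass from cumulative to final loss by averaging over the starting time of the learner. We use the same device, but their argument requires stationarity.

Norris, Peres, and Zhai (2014) show that a $k$-state chain first hits a given state at time $t$ with probability at most $k/t$. They also record a question of Holroyd on windows of times; see Chiclana (2026). Their Lemma 2.1 is essentially the case $w=1$ of our Theorem 2. Summing it over a window of length $w$ gives a factor $w\rho$, where we need $\rho+w\sqrt\rho$ with no bound on the number of states. Our use of quadratic variation is inspired by Aldous and Shepp (1987), and our lower bounds build on the birth chain and the cycle in Norris, Peres, and Zhai (2014).

## 2 Settings

We consider a time-homogeneous Markov reward process on a measurable state space $\mathcal S$ with transition kernel $\mathbf P$. The law of $(r_{t+1},s_{t+1})$ given the history $\mathcal F_t$ depends only on $s_t$, and $|r_{t+1}|\le1$. The initial state $s_0$ is arbitrary. We fix $1/2\le\gamma<1$ and let $H\equiv1/(1-\gamma)$. The value function $V(s)\equiv\mathbb E_s\sum_{t\ge0}\gamma^tr_{t+1}$ satisfies $|V|\le H$.

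Let $\mathcal M(d,\rho)$ be the class of such processes, together with features $\boldsymbol\phi:\mathcal S\to\mathbb R^d$, that satisfy two conditions.

- **(A1)** $V=\boldsymbol\phi^\top\boldsymbol\theta^\star$, where $\|\boldsymbol\phi(s)\|\le1$ and $\|\boldsymbol\theta^\star\|\le H\sqrt d$.
- **(A2)** There is a measure $\nu$ with $\nu(\mathcal S)\le\rho$ such that $\mathbf P(s,\cdot)\le\nu$ for every $s$.

Condition (A2) says that the transition densities are at most $\rho$ with respect to some probability measure, as in the concentrability condition of Xie and Jiang (2021). It does not imply mixing, since every chain with $k$ states satisfies it with $\rho=k$.

It also holds with $\rho=\operatorname{rank}\mathbf P$ on any finite state space. To see this, let row $y$ of a matrix $\mathbf D$ be the indicator of a maximizer of $x\mapsto\mathbf P_{x,y}$. Then $\sum_y\max_x\mathbf P_{x,y}=\operatorname{tr}(\mathbf{PD})$. The stochastic matrix $\mathbf{PD}$ has at most $\operatorname{rank}\mathbf P$ nonzero eigenvalues, each of modulus at most one.

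A learner knows $\gamma$ and observes the features $\boldsymbol\phi_t\equiv\boldsymbol\phi(s_t)$ and the rewards up to step $T$. It then outputs a possibly randomized prediction $\hat v_T$. Its *risk at step $T$* is $\mathbb E(\hat v_T-V(s_T))^2$.

The noise $\xi_{t+1}\equiv r_{t+1}+\gamma V(s_{t+1})-V(s_t)$ has zero conditional mean, and $|\xi_{t+1}|\le2H$. Expanding the square gives $\mathbb E[\xi_{t+1}^2\mid\mathcal F_t]\le2H+\gamma(\mathbf PV^2)(s_t)-V^2(s_t)$. Telescoping yields the familiar bound on the total variance (cf. Azar, Munos, and Kappen 2013):

$$
\mathbb E\Big[\sum_{j\ge0}\gamma^j\xi_{t+j+1}^2\,\Big|\,\mathcal F_t\Big]\le2H^2. \tag{2}
$$

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. We write $\|\mathbf x\|_{\mathbf M}^2\equiv\mathbf x^\top\mathbf M\mathbf x$ and $\Delta y_t\equiv y_t-y_{t-1}$.

## 3 Dyadic TD

Let $m\equiv\lfloor\log_2H\rfloor+1$. For $1\le i\le m$, let $h_i\equiv2^{i-1}$ and $\beta_i\equiv1-1/h_i$, so that $\beta_i\le\gamma$ and $h_m>H/2$. For a scalar or vector sequence $y$, define

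$$
y^{(i)}_t\equiv\beta_i\,y^{(i)}_{t-1}+y_t/h_i,\qquad y^{(i)}_{-1}\equiv0,\qquad \tilde y_t\equiv\sum_{i=1}^my_t^{(i)}.
$$

Note that $y^{(1)}=y$, and that $h_i\boldsymbol\phi^{(i)}_t$ is the usual eligibility trace with $\lambda=\beta_i/\gamma$. Let $\eta\equiv1/(256\,m^3H^2)$.

> **Algorithm 1: Dyadic TD**
>
> **(a) One run**, with time counted from the start of the run.
> Set $\mathbf u_{-2}=\mathbf u_{-1}=\mathbf 0$ and $\boldsymbol\Lambda_{-2}=\boldsymbol\Lambda_{-1}=\mathbf I$. For $t=0,1,\ldots$:
>
> 1. Let $\boldsymbol\theta_t$ minimize $\|\boldsymbol\theta-\mathbf u_{t-2}\|_{\boldsymbol\Lambda_{t-2}}$ subject to $|\tilde{\boldsymbol\phi}_t^\top\boldsymbol\theta|\le mH$.
> 2. Let $v_t=\big(\tilde{\boldsymbol\phi}_t^\top\boldsymbol\theta_t-\sum_i\beta_iv^{(i)}_{t-1}\big)\big/\sum_ih_i^{-1}$, so that $\tilde v_t=\tilde{\boldsymbol\phi}_t^\top\boldsymbol\theta_t$.
> 3. If $t\ge1$, let $\delta_{t-1}=r_t+\gamma v_t-v_{t-1}$ and $\mathbf g_{t-1}=\delta_{t-1}\tilde{\boldsymbol\phi}_{t-1}$. Then let $\boldsymbol\Lambda_{t-1}=\boldsymbol\Lambda_{t-3}+\eta\,\mathbf g_{t-1}\mathbf g_{t-1}^\top$ and $\mathbf u_{t-1}=\boldsymbol\theta_{t-1}+\boldsymbol\Lambda_{t-1}^{-1}\mathbf g_{t-1}$.
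>
> **(b) Restarts.** Draw $U$ uniformly from $[0,1)$. Start a fresh run at step 0 and at each step $\lfloor2^{j+U}\rfloor$, $j\ge0$. At every step, report the prediction of the latest run, clipped to $[-H,H]$.

The projection has a closed form, and the inverses admit rank-one updates. Each step thus takes $O(d^2+dm)$ time. The algorithm uses neither $\rho$ nor $T$.

**Theorem 1.** *Let $T\ge1$, and let $\Psi_T$ be given by (1).*

*(i) On every instance in $\mathcal M(d,\rho)$, the risk of Dyadic TD at step $T$ is at most $C\,m^4\log(1+mT)\,\Psi_T$.*

*(ii) If $\rho\ge32$ and $2\le d\le\rho$, every learner has risk at least $c\,\Psi_T$ at step $T$ on some instance in $\mathcal M(d,\rho)$ with at most $\rho$ states. This holds even if the learner observes the states.*

Taking $\rho=k$ gives the rate for $k$ states and $d$ features. Taking $\rho=d$ gives the rate for tabular processes with $d$ states, and for processes of rank $d$ with $d$ features. We prove (i) in Sections 3.1–3.3 and (ii) in Section 3.4.

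### 3.1 Deriving Dyadic TD

We start from the quadratic form of Uncorrected LSTD(λ), with $\beta=\lambda\gamma$. For a sequence $y_0,\ldots,y_n$, extended by zero, let $p_t=\beta p_{t-1}+y_t$ with $p_{-1}=0$, and define

$$
Q_\beta(y)\equiv\sum_{t=0}^ny_t\,(p_t-\gamma p_{t-1}).
$$

This form is positive on every sequence.

**Lemma 1.** *For $0\le\beta\le\gamma$,*

$$
Q_\beta(y)=\frac{1-\gamma}{1-\beta}\sum_ty_t^2+\frac{\gamma-\beta}2\sum_{j\ge1}\beta^{j-1}\sum_{t\in\mathbb Z}(y_{t+j}-y_t)^2, \tag{3}
$$

$$
Q_\beta(y)\ge\frac{\beta+\gamma}2\sum_{t=0}^n(\Delta p_t)^2+(1-\beta)(1-\gamma)\sum_{t=0}^np_t^2. \tag{4}
$$

*Proof.* For (3), substitute $p_t-\gamma p_{t-1}=y_t-(\gamma-\beta)\sum_{j\ge1}\beta^{j-1}y_{t-j}$ and expand the squares. For (4), sum the identity

$$
(p-\beta q)(p-\gamma q)=\tfrac{\beta+\gamma}2(p-q)^2+(1-\beta)(1-\gamma)p^2+\big(\tfrac{\beta+\gamma}2-\beta\gamma\big)(p^2-q^2)
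$$

over $(p,q)=(p_t,p_{t-1})$. The last term telescopes to a nonnegative quantity. □

A single $Q_\beta$ measures variation on the time scale $1/(1-\beta)$. By adding all dyadic scales, we control each individual term of the sequence. For a scalar sequence $e$, define its energy and discounted energy by

$$
\mathcal E_t\equiv\sum_{i=1}^m\Big(h_i\big(\Delta e_t^{(i)}\big)^2+\frac1H\big(e_t^{(i)}\big)^2\Big),\qquad \mathcal U_t\equiv\sum_{j=0}^t\gamma^j\mathcal E_{t-j}.
$$

**Lemma 2.** *For every sequence $e$ and all $n,t\ge0$:*

*(a) $\sum_{j\le n}e_j(\tilde e_j-\gamma\tilde e_{j-1})\ge\frac14\sum_{j\le n}\mathcal E_j$.*

*(b) $e_t^2\le4m\,\mathcal U_t$ and $\tilde e_t^{\,2}\le4m^3\,\mathcal U_t$.*

*(c) $(e_t-\gamma e_{t+1})^2\le2\mathcal E_{t+1}$.*

*(d) $\sum_{j\le n}e_j^2\le\sum_{j\le n}\tilde e_j^{\,2}$.*

*Proof.* (a) The left side is $\sum_iQ_{\beta_i}(e)/h_i$. Apply (4) with $p=h_ie^{(i)}$, and use $\gamma\ge1/2$.

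(b) For $i<m$, the difference $D_t=e_t^{(i)}-e_t^{(i+1)}$ satisfies $D_t=\beta_{i+1}D_{t-1}+\frac12\Delta e_t^{(i)}$. Because $\sum_j\beta_{i+1}^j=2h_i$ and $\beta_{i+1}\le\gamma$, the Cauchy–Schwarz inequality gives

$$
D_t^2\le\tfrac12\sum_{j=0}^t\gamma^jh_i\big(\Delta e^{(i)}_{t-j}\big)^2.
$$

At the last scale, $e_t^{(m)}=\sum_{j=0}^t\gamma^j\big(\gamma\Delta e^{(m)}_{t-j}+e^{(m)}_{t-j}/H\big)$. Since $H<2h_m$,

$$
\big(e_t^{(m)}\big)^2\le4\sum_{j=0}^t\gamma^j\Big(h_m\big(\Delta e_{t-j}^{(m)}\big)^2+\frac1H\big(e_{t-j}^{(m)}\big)^2\Big).
$$

Each $e_t^{(i)}$ is the sum of $e_t^{(m)}$ and at most $m-1$ of the differences. Hence $(e_t^{(i)})^2\le4m\,\mathcal U_t$ for every $i$, which gives both claims.

(c) Write $e_t-\gamma e_{t+1}=-\Delta e_{t+1}+e_{t+1}/H$, and use the term $i=1$ of $\mathcal E_{t+1}$.

(d) For every $i$, we have $\sum_je_je_j^{(i)}=h_i\sum_j(e^{(i)}_j-\beta_ie^{(i)}_{j-1})\,e_j^{(i)}\ge0$. Thus $\sum_je_j^2\le\sum_je_j\tilde e_j$, and Cauchy–Schwarz gives the claim. □

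Step 2 of Algorithm 1 is designed so that the error $e_t\equiv v_t-V(s_t)$ satisfies

$$
\tilde e_t=\tilde{\boldsymbol\phi}_t^\top(\boldsymbol\theta_t-\boldsymbol\theta^\star) \tag{5}
$$

exactly, although the weights change over time. As a result, the regret of the Newton step bounds the energy of $e$.

**Proposition 1.** *Under (A1), one run of Dyadic TD from any state satisfies $\mathbb E\sum_{t=0}^n\mathcal E_t\le C\,m^3H^2d\log(1+mn)$ for all $n\ge1$.*

*Proof.* Let $S\equiv\sum_{t\le n}\mathcal E_t$. Since $|V|\le H$, the vector $\boldsymbol\theta^\star$ satisfies the constraint in Step 1. Hence $|\tilde e_t|\le2mH$, and the projection does not increase the distance to $\boldsymbol\theta^\star$. By (5), we have $\mathbf g_t^\top(\boldsymbol\theta_t-\boldsymbol\theta^\star)=\delta_t\tilde e_t$, so

$$
\|\mathbf u_t-\boldsymbol\theta^\star\|^2_{\boldsymbol\Lambda_t}\le\|\mathbf u_{t-2}-\boldsymbol\theta^\star\|^2_{\boldsymbol\Lambda_{t-2}}+\eta\,\delta_t^2\tilde e_t^{\,2}+2\delta_t\tilde e_t+\|\mathbf g_t\|^2_{\boldsymbol\Lambda_t^{-1}}.
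$$

Summing over $t<n$ gives

$$
-2\sum_{t<n}\delta_t\tilde e_t\le2dH^2+\eta\sum_{t<n}\delta_t^2\tilde e_t^{\,2}+\sum_{t<n}\|\mathbf g_t\|^2_{\boldsymbol\Lambda_t^{-1}}. \tag{6}
$$

We bound the three sums, using $\delta_t=\xi_{t+1}-(e_t-\gamma e_{t+1})$. All variables are bounded by Lemma 2(d), so all expectations are finite.

In the first sum, $\mathbb E[\xi_{t+1}\tilde e_t]=0$ because $\tilde e_t$ is $\mathcal F_t$-measurable. By Lemma 2(a) and (b),

$$
\sum_{t<n}\tilde e_t(e_t-\gamma e_{t+1})=\sum_{t\le n}e_t(\tilde e_t-\gamma\tilde e_{t-1})-e_n\tilde e_n\ge\frac S4-2mH\sqrt{4mS}\ge\frac S8-32m^3H^2.
$$

The left side of (6) thus has expectation at least $\mathbb ES/4-64m^3H^2$.

For the second sum, Lemma 2(b) and (2) give

$$
\mathbb E\sum_{t<n}\xi_{t+1}^2\tilde e_t^{\,2}\le4m^3\sum_{j\le n}\mathbb E\Big[\mathcal E_j\sum_{t\ge j}\gamma^{t-j}\xi_{t+1}^2\Big]\le8m^3H^2\,\mathbb ES.
$$

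Lemma 2(c) gives $\sum_{t<n}(e_t-\gamma e_{t+1})^2\tilde e_t^{\,2}\le8m^2H^2S$. Therefore $\eta\,\mathbb E\sum_{t<n}\delta_t^2\tilde e_t^{\,2}\le32\eta m^3H^2\,\mathbb ES=\mathbb ES/8$.

For the third sum, Lemma 2(d) gives $\sum_{t<n}\delta_t^2\le40m^2H^2(n+1)$. Since $\|\tilde{\boldsymbol\phi}_t\|\le m$, we obtain $\eta\sum_{t<n}\|\mathbf g_t\|^2\le mn$. Moreover,

$$
\eta\|\mathbf g_t\|^2_{\boldsymbol\Lambda_t^{-1}}=1-\frac{\det\boldsymbol\Lambda_{t-2}}{\det\boldsymbol\Lambda_t}\le\log\frac{\det\boldsymbol\Lambda_t}{\det\boldsymbol\Lambda_{t-2}}.
$$

The third sum is thus at most $2\eta^{-1}d\log(1+mn)$. Substituting the three bounds into (6) proves the proposition. □

Since $e_t^2\le H\mathcal E_t$, the average squared error of a run of length $n$ is $\tilde O(H^3d/n)$.

### 3.2 How precisely can a Markov chain keep time?

By Lemma 2(b), a large error at step $T$ requires energy within about $H$ steps of $T$. We now limit how much of a given budget a chain can place in a given window. Here, $\|\cdot\|_\infty$ is the supremum over states.

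**Theorem 2.** *Assume (A2). For every bounded measurable $f\ge0$ and all integers $1\le w\le T$,*

$$
\Big\|\sum_{j=0}^{w-1}\mathbf P^{T+j}f\Big\|_\infty\le C\,\frac{\rho+w\sqrt\rho}{T}\,\Big\|\sum_{t=0}^{3T}\mathbf P^tf\Big\|_\infty.
$$

The idea of the proof is that a chain that keeps time well must visit many states that are far apart in a suitable metric. We connect these states by a tree with $O(\rho)$ edges, whose squared lengths are controlled by a martingale.

*Proof.* Normalize the norm on the right to one. The claim is trivial for $T<256$. Otherwise, by increasing $w$ and $\rho$, we may assume that $w\ge256$ and $\rho\ge4096$.

*Step 1: the worst time.* Let $B_v\equiv\sum_{j<w}\mathbf P^{v+j}f$. Let $t\in\{1,\ldots,T\}$ maximize $v\|B_v\|_\infty$ over $v$, and put $a\equiv\|B_t\|_\infty\le1$ and $K\equiv ta$. It suffices to prove $K\le C(\rho+w\sqrt\rho)$. We may therefore assume $K\ge32w$, which implies $t\ge32w$.

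Because $\|B_v\|_\infty$ is nonincreasing in $v$, the choice of $t$ gives $B_v\le4a$ for all $v\ge t/4$. Let $t_0\equiv\lceil t/2\rceil$ and $G_v\equiv w^{-1}\sum_{|i|<w}B_{v+i}$ for $v\ge t_0$. Then $G_{v+1}=\mathbf PG_v$, and the following hold pointwise:

$$
B_v\le G_v\le8a,\qquad|G_{v+1}-G_v|\le\frac{4a}w,\qquad\sum_{v=t_0}^{2t}G_v\le2w. \tag{7}
$$

The middle bound follows from $G_{v+1}-G_v=(B_{v+w}-B_{v-w+1})/w$. The last follows from the normalization, since $2t+2w\le3T$.

Run the chain $X_0,X_1,\ldots$ from a state $x$ with $B_t(x)\ge3a/4$. For each $k\ge t_0$, the process $G_{k-u}(X_u)$, $0\le u\le k-t_0$, is a martingale with values in $[0,8a]$. Let $n\equiv t-t_0$, and let $\mathcal A$ be the event that $G_{t-u}(X_u)\ge a/2$ for all $u\le n$. Stopping at the first violation gives $3a/4\le8a\Pr(\mathcal A)+a/2$, so $\Pr(\mathcal A)\ge1/32$.

*Step 2: many separated states.* Let $\ell\equiv\lfloor K/(32w)\rfloor\ge1$. Draw $v_1,\ldots,v_\ell$ uniformly from $I\equiv\{t_0,\ldots,t\}$, independently of each other and of the chain. Define the pseudometric

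$$
D(y,y')\equiv\max_{i\le\ell}|G_{v_i}(y)-G_{v_i}(y')|.
$$

Call $i$ *good* if $G_{v_j}(X_{t-v_i})\le a/4$ for all $j\ne i$. By (7) and $|I|\ge t/2$, any state $y$ has $G_v(y)>a/4$ for at most a fraction $16w/K$ of the $v\in I$. Given the chain and $v_i$, the index $i$ is therefore good with probability at least $1/2$.

Let $N$ be the number of good indices on $\mathcal A$, and let $N=0$ off $\mathcal A$. Then

$$
\mathbb EN\ge\ell/64. \tag{8}
$$

On $\mathcal A$ we have $G_{v_i}(X_{t-v_i})\ge a/2$. The states $X_{t-v_i}$ with good $i$ are thus at pairwise distance at least $a/4$.

*Step 3: small jumps.* Let $J_u\ge0$ be defined by $J_u^2\equiv\sum_i\big(G_{v_i}(X_{u+1})-G_{v_i+1}(X_u)\big)^2$. By (7), $D(X_u,X_{u+1})\le4a/w+J_u$.

The difference $G_v(X_{u+1})-G_{v+1}(X_u)$ is an increment of the martingale with index $k=u+v+1$, and $k\le2t$ when $u<n$ and $v\in I$. The expected squared increments of that martingale sum to at most $\mathbb E\,G_{t_0}(X_{k-t_0})^2\le8aG_k(x)$. Hence

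$$
\mathbb E\sum_{u<n}J_u^2\le\frac\ell{|I|}\,8a\sum_{k=t_0}^{2t}G_k(x)\le\frac a{16w}\cdot16aw=a^2. \tag{9}
$$

*Step 4: a short tree.* Let $\varepsilon\equiv4a/w+a/\sqrt\rho\le a/32$. Mark time 0. Then, in order, mark each $u\le n$ for which $X_u$ is at distance more than $2\varepsilon$ from all previously marked states. Let $M$ be the number of marks.

The closed $\varepsilon$-balls around the marked states are disjoint. Given the $v_i$ and the past, the probability that $X_{u+1}$ lies in the ball around $X_u$ is at most the $\nu$-measure of that ball. The expected number of marked $u<n$ with $D(X_u,X_{u+1})\le\varepsilon$ is therefore at most $\rho$. Every other marked $u<n$ has $J_u>a/\sqrt\rho$, and by (9) their expected number is also at most $\rho$. Thus $\mathbb EM\le2\rho+1\le3\rho$.

For each marked $u>0$, the state $X_{u-1}$ is within $2\varepsilon$ of a state marked before time $u$. Join $X_u$ to that state, by an edge of length at most $3\varepsilon+J_{u-1}$. The resulting tree has total length $L\le3\varepsilon M+(M\sum_{u<n}J_u^2)^{1/2}$, so

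$$
\mathbb EL\le9\rho\varepsilon+a\sqrt{3\rho}\le a\,(36\rho/w+11\sqrt\rho).
$$

Each of the $N$ separated states is within $a/16$ of a marked state. The tree therefore has $N$ vertices at pairwise distance at least $a/8$. A tour around the tree has length $2L$, so $N\le1+16L/a$. Together with (8) and $K\le64w\ell$, this gives $K\le C(\rho+w\sqrt\rho)$. □

### 3.3 Convergence of Dyadic TD at every step

The random restarts make the age of the current run independent of the trajectory. Only the chain can then concentrate the energy near step $T$, and Theorem 2 applies.

*Proof of Theorem 1(i).* Clipping does not increase the error and bounds the risk by $4H^2$. It remains to bound the risk without clipping.

Let $f_n(s)\equiv4m\,\mathbb E_s\mathcal E_n$ for a run started at $s$. By Proposition 1,

$$
\sum_{n=0}^Tf_n\le R\equiv C\,m^4H^2d\log(1+mT).
$$

By Lemma 2(b), the risk is at most $R$. Let $w\equiv\lceil H\rceil$ and $T_0\equiv\lceil T/2\rceil$. If $w>T_0$, then $R\le2wR/T$ and we are done. Assume $w\le T_0$.

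The latest restart is at step $\lfloor Y\rfloor$, where $Y$ has density $1/(y\log2)$ on $[(T+1)/2,\,T+1)$. It lies in $\{T_0,\ldots,T\}$ and takes each value with probability at most $3/T$. By the Markov property and Lemma 2(b), the risk is at most

$$
\frac3T\sum_{t=T_0}^T\ \sum_{n=0}^{T-t}\gamma^{T-t-n}\,(\mathbf P^tf_n)(s_0). \tag{10}
$$

Group the pairs $(t,n)$ by $q=\lfloor(T-t-n)/w\rfloor$, and fix $q$. In this group the discount is at most $e^{-q}$. For each $n$ that occurs in the group, let $\tau_n\in[T_0,T]$ be the smallest $t$ paired with it. Every $t$ paired with $n$ lies in $[\tau_n,\tau_n+w)$.

Put $f\equiv\sum_n\mathbf P^{\tau_n-T_0}f_n$. The group contributes at most $e^{-q}\sum_{j<w}(\mathbf P^{T_0+j}f)(s_0)$ to the double sum, and

$$
\sum_{t=0}^{3T_0}\mathbf P^tf\le\sum_{t=0}^{T+2T_0}\mathbf P^t\sum_{n=0}^Tf_n\le8T_0R.
$$

By Theorem 2, this contribution is at most $Ce^{-q}(\rho+w\sqrt\rho)R$. Summing over $q$ bounds (10) by $C(\rho+H\sqrt\rho)R/T$. □

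### 3.4 Where do the two terms come from?

Each term of (1) corresponds to one way of keeping time. A sequence of slow transitions ends within about $T/\sqrt\rho$ steps of a chosen time. A deterministic cycle keeps time exactly, but only modulo its length.

*Proof of Theorem 1(ii).* Let $n\equiv\lfloor\rho/4\rfloor\ge\max\{8,\rho/5\}$ and $k\equiv\min\{d-1,n\}\ge d/5$. We construct two families of processes indexed by $\omega\in\{0,1\}^k$, each with at most $3n+2\le\rho$ states. Rewards that are not specified are zero.

In both families, $V=V_0+\sum_i\omega_iV_i$, where the functions $V_i\ge0$ do not depend on $\omega$ and sum to at most $H$. Thus (A1) holds with $\boldsymbol\phi=(V_0,\ldots,V_k)/H$ and $\boldsymbol\theta^\star=H(1,\omega)$, padded with zeros.

Draw $\omega$ uniformly. Call step $T$ *blind* if, for some $i$, the likelihood of the observed history does not depend on $\omega_i$ and $V_i(s_T)\ge2H/9$. Given such a history and the other bits, $V(s_T)$ takes two equally likely values at least $2H/9$ apart. The average risk of any learner is therefore at least $(H/9)^2\Pr(\text{blind})$.

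*Case $H\ge\sqrt\rho$.* Arrange in a line $n$ delay states, then $k$ pairs, each consisting of a waiting state followed by a paying state, and finally an absorbing state. At each step the chain either stays or advances by one. It advances with probability $\min\{1,n/(2T)\}$ from a delay state and with probability $1/H$ from a waiting or paying state. The $i$-th paying state gives reward $\omega_i$.

At the $i$-th waiting state, $\omega_i$ has not been observed, and $V_i=\gamma H/(1+\gamma)^2\ge2H/9$. Step $T$ is thus blind whenever $s_T$ is a waiting state.

Start at the first state, and let $\tau$ be the time at which the first waiting state is reached. Either $\tau=n\ge2T$, or $\tau$ has mean $2T$ and variance at most $4T^2/n$. By Chebyshev's inequality and $n\ge8$, with probability at least $1/2$, $\tau$ lies in a fixed subinterval of $[T,\infty)$ of length at most $6T/\sqrt n$.

Let $J\equiv\lfloor kH/2\rfloor$ and $0\le j\le J$. A binomial variable with parameters $(j,1/H)$ is even with probability at least $1/2$, and it is at least $2k$ with probability at most $1/4$. Given $\tau$, the state at time $\tau+j$ is therefore a waiting state with probability at least $1/4$. By averaging, there is a time $T'\ge T$ at which the chain is in a waiting state with probability at least

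$$
\frac{J+1}{8\,(6T/\sqrt n+J+1)}\ge c\min\Big\{1,\frac{dH\sqrt\rho}T\Big\}.
$$

By the Markov property at time $T'-T$, some initial state gives at least this probability at step $T$.

*Case $H<\sqrt\rho$.* Here $n\ge H$. Take a hub, gates $0,\ldots,k$, and two lanes, numbered 0 and 1. Each lane is a deterministic path of $n$ states that leads back to the hub. Every state in lane 1 gives reward one. Gate 0 leads to lane 0, and gate $i\ge1$ leads to lane $\omega_i$.

Let $J\equiv\lfloor T/(n+2)\rfloor$. From the hub, the chain moves to each gate $i\ge1$ with probability $q\equiv1/(2(k+J))$, and otherwise to gate 0. The sequence of gates does not depend on $\omega$, so $V$ has the stated form. At gate $i$, we have $V_i\ge\gamma(1-\gamma^n)H\ge2H/9$.

Choose $s_0$ on the loop through gate 0 so that $s_{T-1}$ is the hub. Step $T$ is blind if $s_T$ is a gate $i\ge1$ that has not been visited before. At most $J$ gates have been drawn earlier, so this has probability at least

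$$
kq(1-q)^J\ge\frac k{4(k+J)}\ge c\min\Big\{1,\frac{d\rho}T\Big\}.
$$

In each case we have obtained the larger of the two terms in (1). □

## 4 The three LSTD(λ)s

We now return to the methods compared by Osogami (2020). Let $\beta=\lambda\gamma$ and $\mathbf z_t=\beta\mathbf z_{t-1}+\boldsymbol\phi_t$, with $\mathbf z_{-1}=\mathbf 0$. With regularization $\alpha>0$, each method predicts $\boldsymbol\phi_T^\top\hat{\boldsymbol\theta}$, where $\mathbf A\hat{\boldsymbol\theta}=\sum_{t<T}\mathbf z_tr_{t+1}$ and

$$
\mathbf A\equiv\alpha\mathbf I+\sum_{t<T}(\mathbf z_t-\gamma\mathbf z_{t-1})\,\boldsymbol\phi_t^\top-\mu\gamma\,\mathbf z_{T-1}\boldsymbol\phi_T^\top.
$$

The weight of the correction is $\mu=0$ for Uncorrected LSTD(λ), $\mu=1$ for that of Boyan (2002), and $\mu=1-\lambda$ for Mixed LSTD(λ). We count the risk as infinite if $\mathbf A$ is singular with positive probability. With $\boldsymbol\zeta\equiv\sum_{t<T}\mathbf z_t\xi_{t+1}$, summation by parts gives

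$$
\mathbf A(\hat{\boldsymbol\theta}-\boldsymbol\theta^\star)=\boldsymbol\zeta-(1-\mu)\,\gamma\,V(s_T)\,\mathbf z_{T-1}-\alpha\boldsymbol\theta^\star. \tag{11}
$$

### 4.1 Bias-variance tradeoff

The middle term on the right of (11) is the bias due to truncation. It does not prevent a guarantee at every step, and no restart or clipping is needed.

**Theorem 3.** *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all $\lambda\in[0,1]$ and $T\ge1$, the risk of Uncorrected LSTD(λ) on $\mathcal M(d,\rho)$ is at most $C_\alpha H^4d^2\rho\log^2(HT)/T$.*

*Proof.* Let $\mathbf B$ be the symmetric part of $\mathbf A$. Let $\boldsymbol\Sigma_T\equiv\alpha\mathbf I+\sum_{t<T}\boldsymbol\phi_t\boldsymbol\phi_t^\top$ and $\mathbf Z\equiv\alpha\mathbf I+\sum_{t<T}\mathbf z_t\mathbf z_t^\top$. Lemma 1 gives

$$
\mathbf B\succeq\tfrac{1-\gamma}{1-\beta}\,\boldsymbol\Sigma_T,\qquad\mathbf B\succeq(1-\beta)(1-\gamma)\,\mathbf Z.
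$$

If $\mathbf{Ax}=\mathbf y$, then $\|\mathbf x\|_{\mathbf B}^2=\mathbf x^\top\mathbf y$, so $\|\mathbf x\|_{\mathbf B}\le\|\mathbf y\|_{\mathbf B^{-1}}$. Put $\ell_T\equiv\|\boldsymbol\phi_T\|^2_{\boldsymbol\Sigma_T^{-1}}\le1/\alpha$ and $Y\equiv\|\boldsymbol\zeta\|^2_{\mathbf Z^{-1}}$. From (11) and $\|\mathbf z_{T-1}\|_{\mathbf Z^{-1}}\le1$,

$$
\big(\boldsymbol\phi_T^\top\hat{\boldsymbol\theta}-V(s_T)\big)^2\le3H^2\ell_T\,(Y+H^2+\alpha dH^2). \tag{12}
$$

Given the past, the noise lies in an interval of length $2H$, so it is $H$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) then states that $Y\le H^2(\log\det(\mathbf Z/\alpha)+2x)$ with probability at least $1-e^{-x}$, for every $x>0$. Here $\log\det(\mathbf Z/\alpha)\le d\log(1+TH^2/\alpha)$. Integrating the tail beyond $x=\log T$ gives

$$
\mathbb E[\ell_TY]\le H^2\big(d\log(1+TH^2/\alpha)+2\log T\big)\,\mathbb E\ell_T+\frac{2H^2}{\alpha T}.
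$$

Discarding the first $t$ features can only increase $\ell_T$, and the law of $s_t$ is dominated by $\nu$ for $t\ge1$. Hence $\mathbb E\ell_T\le\int\mathbb E_s\ell_{T-t}\,\nu(ds)$ for $1\le t\le T$. On every path,

$$
\sum_{n<T}\ell_n\le(1+1/\alpha)\sum_{n<T}\log(1+\ell_n)=(1+1/\alpha)\log\det(\boldsymbol\Sigma_T/\alpha).
$$

Averaging over $t$ gives $\mathbb E\ell_T\le(1+1/\alpha)\,\rho\,d\log(1+T/\alpha)/T$. Substituting into (12) completes the proof. □

No such bound holds when any part of the correction is kept and $\alpha$ is small.

**Proposition 2.** *Let $\lambda\in[0,1]$, $0<\mu\le1$, $0<\alpha\le\mu^2\gamma^2/4$, and $T\ge2$. Then the variance of $\boldsymbol\phi_T^\top\hat{\boldsymbol\theta}$ is unbounded over $\mathcal M(1,3)$.*

*Proof.* Take states $0,1,2$ with features $0,y,1$, where $0<y<1$. Start at state 0, which moves to state 1 with probability $1/2$ and otherwise stays. State 1 moves to state 2, which is absorbing. The rewards $-\gamma y/2$, $y-\gamma$, and $1-\gamma$ make $V$ equal to the feature.

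With probability $2^{-T}$, we have $s_T=0$ and the prediction is zero. With probability $2^{1-T}$, we have $s_{T-1}=1$ and the prediction is $y(y-\gamma)/(\alpha+y^2-\mu\gamma y)$. The denominator has a root in $(0,\gamma)$. Let $y$ approach that root. □

Theorem 3 and Proposition 2 give a worst-case form of the variance advantage that Osogami (2020) hypothesized. We do not claim an inequality between the variances on each instance.

### 4.2 Why is one λ not enough?

Theorem 3 falls short of (1), and part of the gap is real. A long trace is too insensitive to an error that lasts one step. A short trace is too insensitive to an error that varies slowly.

**Theorem 4.** *Let $\rho\ge16H$, $n=\lfloor\rho/4\rfloor$, and $\lambda\in[0,1]$. There is an instance in $\mathcal M(2,\rho)$ on which each of the three LSTD(λ)s, with any $0<\alpha\le1$, has risk at least $c\,H^{8/3}\rho/T$ at every step $T=N(n+1)$ with integer $N\ge C\rho^{16}$.*

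For $\rho=16H^2$ and $T$ polynomial in $H$, the risk of Dyadic TD is $\tilde O(H^2\rho/T)$. The gap is thus $H^{2/3}$ up to logarithms, even when λ is tuned to $\gamma$, $\rho$, and $T$.

*Proof.* Start at a hub with reward zero. A fair coin selects one of two lanes of $n$ states, and both lead back to the hub. The rewards are $+1$ in one lane and $-1$ in the other. The state $s_T$ is the hub, where $V=0$. The noise is $\pm\gamma(1-\gamma^n)H$ on leaving the hub, which is at least $H/4$ in magnitude, and it is zero elsewhere.

We use the features $(V/H,\psi)$, where $\psi\in[0,1]$ depends only on the position within the lap, so $\boldsymbol\theta^\star=(H,0)$. Dividing the features by $\sqrt2$ gives (A1) and is equivalent to doubling $\alpha$. We may therefore keep the unscaled features and assume $\alpha\le2$.

*Choice of $\psi$.* Let $h\equiv1/(1-\beta)\in[1,H]$, $w\equiv\lceil\sqrt{hH}\rceil$, and $\kappa\equiv h^{3/2}H^{-1/2}$. Let $\psi_0$ be the indicator of the hub. Let $\psi_1\equiv\max\{0,1-j/w\}$ at cyclic distance $j$ from the hub, and note that $2w\le n+1$.

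Regard these functions as sequences on $0\le t<T$, extended by zero. Then $\sum\psi_1^2\le Nw$ and $\sum(\Delta\psi_1)^2\le2N/w+2\le4N/w$. For any sequence, $\sum_t(y_{t+j}-y_t)^2\le j^2\sum_t(\Delta y_t)^2$. Also, $\frac{\gamma-\beta}2\sum_j\beta^{j-1}j^2\le h^2$. Hence (3) gives

$$
Q_\beta(\psi_1)\le N(hw/H+4h^2/w)\le6N\kappa.
$$

Since $\psi_0\ge0$, the definition of $Q_\beta$ gives $Q_\beta(\psi_0)\le\sum\psi_0^2=N$. At each return to the hub, the trace of $\psi_1$ is at least $\sum_{0\le j\le h/2}\beta^j(1-j/w)\ge h/8$.

If $\kappa\le1$, that is, $h\le H^{1/3}$, take $\psi=\psi_1$. Otherwise take $\psi=(\psi_0+\psi_1/\sqrt\kappa)/2$. Let $\bar\kappa\equiv\min\{1,\kappa\}\ge H^{-1/2}$. In both cases $\psi\ge1/2$ at the hub, and $Q_\beta(\psi)\le6N\bar\kappa$ by convexity. At each return to the hub, the trace of $\psi$ is at least

$$
z\equiv\bar\kappa H^{1/3}/16.
$$

Indeed, $h/\kappa=\sqrt{H/h}\ge H^{1/3}$ in the first case, and $h/\sqrt\kappa=(hH)^{1/4}\ge H^{1/3}$ in the second.

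*The error.* Let $\mathbf x\equiv\hat{\boldsymbol\theta}-\boldsymbol\theta^\star$. The prediction error is at least $|x_2|/2$, and (11) reads

$$
A_{11}x_1+A_{12}x_2=\zeta_1-\alpha H,\qquad A_{21}x_1+A_{22}x_2=\zeta_2. \tag{13}
$$

Each coordinate of the trace is at most $H$ in magnitude. For $N\ge C\rho^{16}$, we thus have $|A_{12}|\le3HT$ and $|A_{22}|\le7N\bar\kappa$. By (3), we also have $A_{11}\ge N/(4H)$.

The trace of $\psi$ is deterministic, so $A_{21}$ and $\zeta_2$ are linear combinations of the $N$ coin signs with fixed coefficients. By the Paley–Zygmund inequality, $|\zeta_2|\ge zH\sqrt N/8$ with probability at least $1/12$. Moreover, $\mathbb EA_{21}^2\le4H^2\rho^2N$ and $\mathbb E\zeta_1^2\le H^4N$. Hence $|A_{21}|,|\zeta_1|\le C\rho^2\sqrt N$ with probability at least $23/24$.

Both events occur with probability at least $1/24$. Suppose that they occur and that $|x_2|<H^{4/3}/(1792\sqrt N)$. The first equation of (13) gives $|x_1|\le C\rho^6/\sqrt N$. The second then gives

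$$
zH\sqrt N/8\le C\rho^8+zH\sqrt N/16.
$$

Since $zH\ge1/16$, this is impossible when $N/\rho^{16}$ exceeds a universal constant. The risk is therefore at least $cH^{8/3}/N\ge cH^{8/3}\rho/T$. □

## 5 Conclusion

We have determined, up to logarithmic factors, how accurately the value of the current state can be predicted at a prescribed step of a single trajectory. Mixing is not needed. The rate is governed by how precisely the chain can keep time, and a bound on the transition densities limits that precision. Dyadic TD attains the rate at all steps with one fixed choice of hyperparameters. Among the three LSTD(λ)s, dropping the correction is what gives a guarantee for every regularization, but no single λ attains the optimal rate.

Several questions remain. We have not optimized the logarithmic factors, and our lower bound covers only $d\le\rho$. We have assumed that the value function is exactly linear. We also do not know whether the optimal rate can be attained without restarts.
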